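\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\newtheorem{asm}[thm]{Assumption}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\artanh}{artanh}
\allowdisplaybreaks

\begin{document}
\title{Horizon-Independent Error Bounds for Time-Varying Balanced Truncation and Their Application to Oja's Component Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Balanced truncation projects a linear system onto the dominant right and left invariant subspaces of the product of its Gramians, which are the limits of two Oja flows. For time-invariant systems, its error is at most twice the sum of the discarded Hankel singular values. For time-varying systems, the published bounds grow with the oscillations of these values. We prove an $L^2$-gain bound that depends neither on the horizon nor on the rate of variation. It assumes positive-definite Gramians and that the retained and discarded singular values do not meet. The bound is twice the sum of the suprema of the discarded values, plus a second term to which a retained value $\sigma$ contributes at most $4\sup_t\min\{\sigma,\gamma^2/\sigma\}$, where $\gamma$ bounds the discarded values. The second term is necessary: no bound in terms of the discarded values alone is valid, even when a single state is removed. For prescribed, separated bounds on the retained and discarded values, our estimate gives the worst-case error up to an absolute factor. Under boundedness, a uniform gap, and a strict Lyapunov inequality, the model generated by time-varying Oja flows with rate parameter $\varepsilon$ satisfies the same bound up to $O(\varepsilon)$ on an infinite horizon. We also give versions for discrete-time and unstable systems.
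\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{odel} reduction replaces a large dynamical system by a small one with a similar input--output behavior. In control applications, the reduced model is useful only if the error can be bounded. Balanced truncation \cite{moore} is the standard method for time-invariant systems because it has such a bound \cite{enns,glover}. Many models are time-varying, however, because they are scheduled or arise by linearization along a trajectory. This paper determines how accurate the same method is for them.

\subsection{Background of the Problem}

The Oja flow \cite{oja} for a square matrix $M$ is
\begin{align}
\varepsilon\dot U=(I_n-UU^\top)MU,\quad U(0)\in\mathrm{St}(r,n),
\label{eq:oja}
\end{align}
where $\varepsilon>0$ and $\mathrm{St}(r,n)=\{U\in\mathbb R^{n\times r}\mid U^\top U=I_r\}$. Tsuzuki and Ohki \cite{TO} analyzed its global convergence for nonsymmetric $M$. They then reduced a time-invariant system $(A,B,C)$ by projecting it onto the limits of the flows for $A$ and $A^\top$. They left open the approximation error and the guarantees for time-varying matrices that are needed to reduce more general systems.

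The choice $M=A$ gives modal truncation, whose error is not controlled by the Hankel singular values (Example~\ref{ex:modal}). The convergence theory also applies to the nonsymmetric product $M=PQ$ of the Gramians, for which the same projection is balanced truncation. The question is therefore whether this projection remains accurate when the subspaces move forever and at any speed.

\subsection{Related Work}

Time-varying balanced realizations were introduced in \cite{SSV,VK}. The closest results to ours are the error bounds of Lall and Beck \cite{LB} and of Sandberg and Rantzer \cite{SR}. They recover the time-invariant formula when the discarded singular values are monotone in time. Otherwise, their bounds increase with the oscillations of these values. For discrete-time periodic systems, a known bound sums the discarded values over a whole period \cite{varga}. Recursive low-rank algorithms were proposed in \cite{CVD}.

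For the Oja flow, Ohki studied subspace tracking for a structured class of time-varying matrices \cite{ohki1} and the additional error caused by inexact subspaces in time-invariant modal truncation \cite{ohki2}.

Our proof uses the pencil $P+z^2Q^{-1}$, which occurs for imaginary $z$ in Glover's all-pass construction \cite{glover}. The energy identities for $z=0$ and $z=\infty$ are those used in \cite{SR}. We use all complex $z$ and combine the identities by the potential-theoretic method behind Bernstein's inequality for rational functions \cite{BE,ransford}.

\subsection{Contributions}

Let $\sigma_1(t)\ge\dots\ge\sigma_n(t)>0$ be the Hankel singular values, and let $\gamma=\sup_t\sigma_{r+1}(t)$.
\begin{enumerate}
\item \emph{An error bound} (Theorem~\ref{thm:main}). If $\sigma_r(t)>\sigma_{r+1}(t)$ for all $t$, the error of balanced truncation to order $r$ is at most
\begin{align*}
2\sum_{i>r}\sup_t\sigma_i(t)+4\sum_{i\le r}\sup_t\min\Big\{\sigma_i(t),\frac{\gamma^2}{\sigma_i(t)}\Big\}.
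\end{align*}
In discrete time, this holds without any gap after adding $9\gamma/8$ (Theorem~\ref{thm:discrete}).
\item \emph{A matching lower bound} (Theorem~\ref{thm:sharp}). When the retained and discarded values obey prescribed, separated bounds, the estimate is within a factor of $29$ of the worst-case error. In particular, the direct time-varying analogue of the classical bound is false, whatever constant replaces $2$.
\item \emph{Applications.} For bounded data with a uniform gap and a strict Lyapunov inequality, time-varying Oja flows achieve the bound up to $O(\varepsilon)$ (Theorem~\ref{thm:oja}). If the identity is an admissible observability Gramian, they need no knowledge of future coefficients. For unstable systems with positive-definite Riccati solutions and a gap, we bound the error in the input--output graph (Proposition~\ref{prop:unstable}).
\end{enumerate}

\subsection{Organization and Notation}

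Section~\ref{sec:summary} fixes the setting and recalls known facts. Section~\ref{sec:main} proves the upper and lower bounds, and Section~\ref{sec:appl} contains the applications.

\subsubsection*{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|$ for Hilbert space norms and induced norms. The symbol $\top$ denotes transposition without conjugation, and $*$ denotes the adjoint. The vector of ones is $\one$, and $\ii=\sqrt{-1}$. Eigenvalues are ordered by decreasing real part. If $\mathrm{Re}\,\lambda_r(M)>\mathrm{Re}\,\lambda_{r+1}(M)$, then $\mathcal U_r(M)\subset\mathrm{St}(r,n)$ is the set of orthonormal bases of the invariant subspace for $\lambda_1(M),\dots,\lambda_r(M)$.

\section{Summary of Existing Results}
\label{sec:summary}

\subsection{Model Reduction by the Oja Flow}

Consider
\begin{align}
\dot x=A(t)x+B(t)u,\quad y=C(t)x,\quad x(t)\in\mathbb R^n,
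\label{eq:sys}
\end{align}
with continuous coefficients on an interval $\mathcal I$, which may be unbounded. Let $1\le r<n$. Given $C^1$ matrices $U(t),V(t)\in\mathbb R^{n\times r}$ with $V^\top U$ invertible, the projected model is
\begin{align}
\hat x\in\im U,\quad V^\top(\dot{\hat x}-A\hat x-Bu)=0,\quad \hat y=C\hat x.
\label{eq:PG}
\end{align}
It depends only on $\im U$ and $\im V$. With $W^\top=(V^\top U)^{-1}V^\top$, it has the $r$-dimensional realization
\begin{align*}
\big(W^\top(AU-\dot U),\ W^\top B,\ CU\big).
\end{align*}
Denote \eqref{eq:sys} by $G$ and \eqref{eq:PG} by $\hat G$. The error $\|G-\hat G\|$ is the least $c$ such that $\|y-\hat y\|\le c\|u\|$ in $L^2(t_0,t_1)$ for every $[t_0,t_1]\subset\mathcal I$ and every input, with $x(t_0)=\hat x(t_0)=0$.

\begin{prop}[\cite{TO,kuo}]\label{prop:TO}
Let $M$ be constant with $\mathrm{Re}\,\lambda_r(M)>\mathrm{Re}\,\lambda_{r+1}(M)$. For almost every $U(0)\in\mathrm{St}(r,n)$, the solution of \eqref{eq:oja} converges exponentially to an element of $\mathcal U_r(M)$.
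\end{prop}

The two-sided model of \cite{TO} is \eqref{eq:PG} with $U\in\mathcal U_r(A)$ and $V\in\mathcal U_r(A^\top)$.

\begin{exmp}\label{ex:modal}
The transfer function $1/((s+1)(s+1+\delta))$ with $\delta>0$ has gain below one, and so are its Hankel singular values. For $r=1$, the choice $M=A$ gives $1/(\delta(s+1))$. The error is $1/(\delta(1+\delta))$, which is unbounded as $\delta\to0$.
\end{exmp}

\subsection{Balanced Truncation}

\begin{asm}\label{asm}
The symmetric $C^1$ matrices $P(t),Q(t)>0$ satisfy
\begin{align}
\dot P&\ge AP+PA^\top+BB^\top,\label{eq:P}\\
-\dot Q&\ge A^\top Q+QA+C^\top C,\label{eq:Q}
\end{align}
and $\sigma_i(t):=\lambda_i(P(t)Q(t))^{1/2}$ obeys $\sigma_r(t)>\sigma_{r+1}(t)$ for every $t\in\mathcal I$.
\end{asm}

The gap need not be uniform. We call $P,Q$ Gramians and the $\sigma_i$ Hankel singular values also when the inequalities are not equalities. The \emph{balanced truncation} $G_r$ is \eqref{eq:PG} with
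\begin{align*}
U(t)\in\mathcal U_r(P(t)Q(t)),\quad V(t)\in\mathcal U_r(Q(t)P(t)).
\end{align*}
Lemma~\ref{lem:normal} shows that it is well defined.

For constant data, the classical bound \cite{enns,glover} is
\begin{align}
\|G-G_r\|\le2\sum_{i>r}\sigma_i.
\label{eq:EG}
\end{align}
In the other direction, suppose that $P$ and $Q$ are the exact reachability and observability Gramians. Then the $\sigma_i(t)$ are the singular values of the map from inputs before $t$ to outputs after $t$. For a model of order $r$, this map has rank at most $r$. Hence every linear model of order $r$ has error at least $\sup_t\sigma_{r+1}(t)$ \cite{SR}.

The usual proof of \eqref{eq:EG} adds two energy identities, one of them multiplied by $\sigma_n^2$. If $\sigma_n$ varies, this multiplier must be differentiated, which is why its variation enters the bounds of \cite{LB,SR}. The proof below never differentiates a singular value.

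\section{Error Analysis for Time-Varying Balanced Truncation}
\label{sec:main}

We first embed the full and reduced systems in families of lossless systems. We then recover the error from the correlation between the two families and show that the resulting bound is sharp. The last subsection treats discrete time.

\subsection{A Family of Lossless Systems}

\begin{lemma}\label{lem:normal}
Under Assumption~\ref{asm}, there is a $C^1$ change of coordinates $x=S(t)\bar x$ after which
\begin{align}
Q=I_n,\qquad P=\diag(P_1,P_2),
\label{eq:normal}
\end{align}
where $P_1$ has the eigenvalues $\sigma_1^2,\dots,\sigma_r^2$. In these coordinates, $G_r$ is given by the leading blocks $(A_{11},B_1,C_1)$. If $P,Q,Q^{-1},\dot P,\dot Q$ are bounded and $\inf_t(\sigma_r^2-\sigma_{r+1}^2)>0$, then $S,S^{-1},\dot S$ are bounded.
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal spectral projector of $Q^{1/2}PQ^{1/2}$ for its $r$ largest eigenvalues. It is $C^1$ because of the gap. Solve Kato's equation $\dot O=(\dot\Pi\Pi-\Pi\dot\Pi)O$ \cite{kato} from an orthogonal initial value with $O^\top\Pi O=\diag(I_r,0)$. Both properties of the initial value persist. Put $S=Q^{-1/2}O$.

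The new data are $S^{-1}(AS-\dot S)$, $S^{-1}B$, $CS$, $S^{-1}PS^{-\top}$, and $S^\top QS$. They satisfy \eqref{eq:P}, \eqref{eq:Q}, and \eqref{eq:normal}. In \eqref{eq:PG}, the bases become $S^{-1}U$ and $S^\top V$, and both span the first $r$ coordinate axes. Under the additional hypotheses, $\dot\Pi$ is bounded, which gives the last claim.
\end{proof}

To prove an upper bound, it suffices to consider a compact interval, which we denote by $[0,T]$. We may also assume equality in \eqref{eq:P} and \eqref{eq:Q}. Indeed, appending the square roots of the two defects to $B$ and $C$ leaves $U$ and $V$ unchanged, and the original error operator is a block of the new one. In the coordinates \eqref{eq:normal}, we then have
\begin{align}
\dot P=AP+PA^\top+BB^\top,\quad A+A^\top+C^\top C=0.
\label{eq:eq}
\end{align}
The leading blocks of \eqref{eq:eq} are the same equations for $(A_{11},B_1,C_1,P_1)$.

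For $z\in\mathbb C$, put
\begin{align*}
P_z=P+z^2I_n,\qquad B_z=[\,B,\ zC^\top].
\end{align*}
Then $\dot P_z=AP_z+P_zA^\top+B_zB_z^\top$. Let $\Omega$ be the complement of $\{\pm\ii\sigma_i(t)\mid i\le n,\ t\in[0,T]\}$. It is open and connected, and it contains $\mathbb R$. For $z\in\Omega$, define the operator $\mathcal T(z):(\xi,v)\mapsto(\eta,w)$ on the complex space $\mathbb C^n\oplus L^2(0,T)$ by
\begin{align*}
\dot x&=Ax+B_zv,& x(0)&=(P(0)^{1/2}+\ii zI_n)\xi,\\
w&=v-B_z^\top P_z^{-1}x,& \eta&=(P(T)^{1/2}+\ii zI_n)^{-1}x(T).
\end{align*}
For any two solutions $(x,v,w)$ and $(x',v',w')$, differentiation gives
\begin{align}
\frac{d}{dt}\,x'^\top P_z^{-1}x=v'^\top v-w'^\top w.
\label{eq:energy}
\end{align}
Define $\hat{\mathcal T}(z)$ in the same way from $(A_{11},B_1,C_1,P_1)$, and extend it by the identity on the last $n-r$ components of $\xi$.

For $\mathrm{Im}\,z\ge0$, let
\begin{align*}
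\rho(z,\sigma)=\frac{|z+\ii\sigma|}{|z-\ii\sigma|},\qquad R_k(z)=\max_t\prod_{i\le k}\rho(z,\sigma_i(t)).
\end{align*}
We use the following form of the Bernstein--Walsh inequality. Let $\varphi$ be a rational vector function that is bounded on $\mathbb R$ and whose poles in the upper half-plane, with multiplicity, are among $\ii s_1,\dots,\ii s_l$. Let $\nu_z$ be the Poisson probability measure on $\mathbb R$ for a point $z$ with $\mathrm{Im}\,z>0$. For $p\ge1$,
\begin{align}
|\varphi(z)|^p\le\prod_{j\le l}\rho(z,s_j)^p\int_{\mathbb R}|\varphi|^p\,d\nu_z.
\label{eq:BW}
\end{align}
This follows from the Poisson formula and Jensen's inequality, applied to the bounded holomorphic function $\varphi(z)\prod_j(z-\ii s_j)/(z+\ii s_j)$.

\begin{lemma}\label{lem:T}
For $z\in\Omega$, we have $\mathcal T(z)^{-1}=\mathcal T(\bar z)^*$ and $\hat{\mathcal T}(z)^{-1}=\hat{\mathcal T}(\bar z)^*$. If also $\mathrm{Im}\,z\ge0$, then
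\begin{align*}
\|\mathcal T(z)^{\pm1}\|\le R_n(z),\qquad\|\hat{\mathcal T}(z)^{\pm1}\|\le R_r(z).
\end{align*}
\end{lemma}

\begin{proof}
For real $z$, integrate \eqref{eq:energy} with the conjugate solution as the primed one. This gives $|\eta|^2+\|w\|^2=|\xi|^2+\|v\|^2$. The operator is also onto, because we can substitute $v=w+B_z^\top P_z^{-1}x$ and solve backward from $x(T)$. Thus $\mathcal T(z)$ is unitary for real $z$. Both $\mathcal T(z)$ and $\mathcal T(\bar z)^*$ are holomorphic on $\Omega$, so they are inverse to each other throughout $\Omega$.

Fix $(\xi,v)$. For each $t$, the state $x(t)$ is affine in $z$. Therefore $w(t)$ is rational in $z$ and bounded on $\mathbb R$, with at most simple poles at $\pm\ii\sigma_i(t)$. The same holds for $\eta$ with $t=T$. Apply \eqref{eq:BW} with $p=2$ to $\eta$ and to each $w(t)$ separately, and then integrate over $t$:
\begin{align*}
\|\mathcal T(z)(\xi,v)\|^2&\le R_n(z)^2\int_{\mathbb R}\|\mathcal T(a)(\xi,v)\|^2\,d\nu_z(a)\\
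&=R_n(z)^2\|(\xi,v)\|^2.
\end{align*}
The same argument in the lower half-plane gives $\|\mathcal T(\bar z)\|\le R_n(z)$, which bounds the inverse. For $\hat{\mathcal T}$, only $\sigma_1,\dots,\sigma_r$ occur, and $R_r\ge1$ covers the identity block.
\end{proof}

The poles move with $t$, but the measure $\nu_z$ does not. For this reason, the estimate is insensitive to the horizon and to the speed of the motion.

\subsection{The Error Bound}

Let $g(w)=\log|w+\sqrt{w^2-1}|$, with the branch chosen so that $g\ge0$. This is the Green function of $[-1,1]$. It is continuous and subharmonic on $\mathbb C$ and vanishes exactly on $[-1,1]$. The set $\{g\le\log R\}$ is the filled ellipse bounded by $\frac12(R\ee^{\ii\theta}+R^{-1}\ee^{-\ii\theta})$, $\theta\in\mathbb R$ \cite{ransford}.

\begin{lemma}\label{lem:ellipse}
Let $\mathcal S$ be an invertible Hilbert space operator with $\|\mathcal S^{\pm1}\|\le R$. For every unit vector $f$,
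\begin{align*}
g\big(\tfrac12\langle(\mathcal S+\mathcal S^{-1})f,f\rangle\big)\le\log R.
\end{align*}
\end{lemma}

\begin{proof}
Write $\mathcal S=\mathcal W\mathcal H$, where $\mathcal W$ is unitary and $R^{-1}\le\mathcal H\le R$. Then $(\mathcal S^{-1})^*=\mathcal W\mathcal H^{-1}$. For real $\alpha$,
\begin{align*}
&\mathrm{Re}\,\ee^{\ii\alpha}\langle(\mathcal S+\mathcal S^{-1})f,f\rangle\\
&\quad=\mathrm{Re}\,\langle\mathcal W(\ee^{\ii\alpha}\mathcal H+\ee^{-\ii\alpha}\mathcal H^{-1})f,f\rangle
\le|\ee^{\ii\alpha}R+\ee^{-\ii\alpha}R^{-1}|,
\end{align*}
because $|\ee^{\ii\alpha}s+\ee^{-\ii\alpha}s^{-1}|^2=s^2+s^{-2}+2\cos2\alpha$. The right-hand side is twice the support function of the ellipse.
\end{proof}

The next lemma is a form of Carleman's formula.

\begin{lemma}\label{lem:carleman}
Let $F$ be holomorphic for $|z|>\gamma$, with values in $[-1,1]$ for real $z$. Suppose that $F(z)=1-E^2/(2z^2)+O(|z|^{-4})$ at infinity, where $E\ge0$. For every $\kappa>\gamma$,
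\begin{align}
E\le\frac{2\kappa}{\pi}\int_0^\pi g\big(F(\kappa\ee^{\ii\theta})\big)\sin\theta\,d\theta.
\label{eq:carleman}
\end{align}
\end{lemma}

\begin{proof}
The function $h(\zeta)=g(F(-\kappa/\zeta))$ is continuous on the closed upper half of the unit disc, subharmonic inside, and zero on the diameter. Let $H$ be the Poisson integral of the odd extension of its values on the semicircle. Then $H$ vanishes on the diameter, so $h\le H$ by the maximum principle. As $b\downarrow0$,
\begin{align*}
h(\ii b)&=Eb/\kappa+o(b),\\
H(\ii b)&=\frac{2b}{\pi}\int_0^\pi h(\ee^{\ii\theta})\sin\theta\,d\theta+o(b).
\end{align*}
Compare the two expressions and replace $\theta$ by $\pi-\theta$.
\end{proof}

We shall evaluate \eqref{eq:carleman} using $\tau_\kappa(\sigma):=\min\{\sigma,\kappa^2/\sigma\}$. With $a=\tau_\kappa(\sigma)/\kappa\in(0,1]$,
\begin{align}
\log\rho(\kappa\ee^{\ii\theta},\sigma)
&=\log\Big|\frac{1+\ii a\ee^{-\ii\theta}}{1-\ii a\ee^{-\ii\theta}}\Big|\nonumber\\
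&=\artanh\Big(\frac{2a\sin\theta}{1+a^2}\Big).
\label{eq:rho}
\end{align}
This increases with $a$ for $0<\theta<\pi$. Expanding the logarithm shows that its first harmonic is $2a\sin\theta$. Hence
\begin{align}
\frac{2\kappa}{\pi}\int_0^\pi\log\rho(\kappa\ee^{\ii\theta},\sigma)\sin\theta\,d\theta=2\tau_\kappa(\sigma),
\label{eq:int}
\end{align}
where the case $a=1$ follows by monotone convergence.

\begin{thm}\label{thm:main}
Let Assumption~\ref{asm} hold, and let $\sigma_{r+1}(t)\le\gamma$ for all $t\in\mathcal I$. Then $\|G-G_r\|\le\beta(\gamma)$, where
\begin{align}
\beta(\gamma):=2\sum_{i>r}\sup_t\sigma_i(t)+4\sum_{i\le r}\sup_t\tau_\gamma(\sigma_i(t)).
\label{eq:beta}
\end{align}
Moreover,
\begin{align}
\|G-G_r\|\le8\sup_t\sum_{i=1}^n\tau_\gamma(\sigma_i(t)).
\label{eq:outside}
\end{align}
\end{thm}

\begin{proof}
We work on $[0,T]$ with \eqref{eq:normal} and \eqref{eq:eq}. Fix a real input with $\|u\|=1$. Let $x=(x_1,x_2)$ and $\hat x=(\hat x_1,0)$ be the states of $G$ and $G_r$. Then
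\begin{align*}
\dot{\hat x}=A\hat x+Bu-d,
\end{align*}
where $d=(0,d_2)$ and $d_2=A_{21}\hat x_1+B_2u$. The error $e=x-\hat x$ satisfies $\dot e=Ae+d$ and $d^\top e=d_2^\top x_2$. By \eqref{eq:eq},
\begin{align}
E^2:=\|y-\hat y\|^2+|e(T)|^2=2\int_0^Td_2^\top x_2\,dt.
\label{eq:E}
\end{align}
Define
\begin{align*}
F(z)=1-\int_0^Td_2^\top(P_2+z^2I_{n-r})^{-1}x_2\,dt.
\end{align*}
Only the discarded singular values occur in this formula, so $F$ is holomorphic for $|z|>\gamma$. By \eqref{eq:E}, it has the expansion required in Lemma~\ref{lem:carleman}. Also, $F(\bar z)=\overline{F(z)}$.

Apply $\mathcal T(z)$ and $\hat{\mathcal T}(z)$ to the unit vector $f=(\xi,v)$ with $\xi=0$ and $v=(u,0)$. Their states are $x$ and $\hat x_1$ for every $z$. Since $P_z$ is block diagonal, their $L^2$ outputs are $w=v-B_z^\top P_z^{-1}x$ and $\hat w=v-B_z^\top P_z^{-1}\hat x$. The computation of \eqref{eq:energy}, with the additional term $-d$, gives
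\begin{align*}
\frac{d}{dt}\,\hat x^\top P_z^{-1}x=|u|^2-\hat w^\top w-d^\top P_z^{-1}x.
\end{align*}
Put $\mathcal S(z)=\hat{\mathcal T}(\bar z)^*\mathcal T(z)$. For $z\in\Omega$, integration yields
\begin{align*}
\langle\mathcal S(z)f,f\rangle&=\int_0^T\hat w^\top w\,dt+\hat x(T)^\top P_z(T)^{-1}x(T)\\
&=F(z).
\end{align*}
By Lemma~\ref{lem:T}, $\mathcal S(z)^{-1}=\mathcal S(\bar z)^*$. Hence $\langle\mathcal S(z)^{-1}f,f\rangle=\overline{F(\bar z)}=F(z)$ as well. Lemmas~\ref{lem:T} and \ref{lem:ellipse} now give
\begin{align}
g(F(z))\le\log R_n(z)+\log R_r(z)
\label{eq:key}
\end{align}
for $z\in\Omega$ with $\mathrm{Im}\,z\ge0$. In particular, $F(z)\in[-1,1]$ for real $z$.

Let $\kappa>\gamma$. The semicircle in \eqref{eq:carleman} lies in $\Omega$, except possibly for one point. Insert \eqref{eq:key} into \eqref{eq:carleman}, and bound each factor of $R_n$ and $R_r$ by its maximum over $t$. By \eqref{eq:rho}, this maximum occurs where $\tau_\kappa(\sigma_i(t))$ is largest, for all $\theta$ simultaneously. Thus \eqref{eq:int} gives
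\begin{align*}
E\le2\sum_{i\le n}\max_t\tau_\kappa(\sigma_i(t))+2\sum_{i\le r}\max_t\tau_\kappa(\sigma_i(t)).
\end{align*}
Let $\kappa\downarrow\gamma$. Since $\tau_\gamma(\sigma_i)=\sigma_i$ for $i>r$, we obtain $\|y-\hat y\|\le E\le\beta(\gamma)$.

For \eqref{eq:outside}, convexity of $\artanh$ in \eqref{eq:rho} gives
\begin{align*}
\log\rho(\kappa\ee^{\ii\theta},\sigma)\le\frac{2\tau_\kappa(\sigma)}{\kappa}\log\rho(\kappa\ee^{\ii\theta},\kappa).
\end{align*}
Use this and $R_r\le R_n$ in \eqref{eq:key}. Then \eqref{eq:carleman} and \eqref{eq:int} give $E\le8\max_t\sum_i\tau_\kappa(\sigma_i(t))$, and we again let $\kappa\downarrow\gamma$.
\end{proof}

\begin{remark}
Since $\tau_\gamma\le\gamma$, we always have
\begin{align*}
\|G-G_r\|\le2(n+r)\sup_t\sigma_{r+1}(t).
\end{align*}
With exact Gramians, balanced truncation is therefore within a factor $2(n+r)$ of the best linear model of order $r$. The factor is independent of the dimension under geometric decay. Specifically, let $0<q<1$, and suppose that $\sigma_i(t)\ge\gamma q^{i-r-1}$ for $i\le r$ and $\sigma_i(t)\le\gamma q^{i-r-1}$ for $i>r$. Then $\beta(\gamma)\le\gamma(2+4q)/(1-q)$.
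\end{remark}

\subsection{Evaluation of the Worst-Case Error}

The second sum in \eqref{eq:beta} has no counterpart in \eqref{eq:EG}. It is needed because one fast state with an oscillating singular value can act like many discarded states, provided that the retained states store its effect. The construction below is a time-varying modification of Ober's balanced canonical form \cite{ober}.

\begin{thm}\label{thm:sharp}
Fix $a_1>\dots>a_n>0$, and put
\begin{align*}
D=\sum_{i>r}a_i,\qquad N=\sum_{i\le r}\frac{a_{r+1}^2}{a_i}.
\end{align*}
Let $\mathcal E$ be the supremum of $\|G-G_r\|$ over all systems satisfying Assumption~\ref{asm} with $\sigma_i(t)\ge a_i$ for $i\le r$ and $\sigma_i(t)\le a_i$ for $i>r$. Then
\begin{align*}
\max\{2D,\ N/7\}\le\mathcal E\le2D+4N.
\end{align*}
The lower bound already holds for smooth, exponentially stable, periodic systems with their exact Gramians.
\end{thm}

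\begin{proof}
The upper bound is Theorem~\ref{thm:main} with $\gamma=a_{r+1}$. For the lower bounds, scale $B$ and $C$ so that $a_{r+1}=1$. Put
\begin{align*}
K=\Big[\frac1{a_i+a_j}\Big]_{i,j\le r}>0,\quad f(s)=\Big[\frac1{a_i-s}\Big]_{i\le r},
\end{align*}
and $x_*=K^{-1}\one$. The rational function $1-f(s)^\top x_*$ vanishes at $-a_1,\dots,-a_r$. Hence
\begin{align}
1-f(s)^\top x_*=\phi(s):=\prod_{i\le r}\frac{s+a_i}{s-a_i}.
\label{eq:phi}
\end{align}

\emph{1) The term $2D$.} This case is classical; see \cite{OR}. The system $(-K,\one,\one^\top)$ has $P=Q=\diag(a_1,\dots,a_r)$. Expanding \eqref{eq:phi} at infinity shows that its static gain is $\one^\top x_*=2\sum_{i\le r}a_i$. It is the balanced truncation of the analogous system of order $n$, whose static gain is larger by $2D$.

\emph{2) A periodic system.} For the term $N/7$, it suffices to take $n=r+1$, because decoupled scalar systems with singular values $a_{r+2},\dots,a_n$ can be appended. Let $s(t)$ be smooth and periodic with values in $(1/2,1]$. Consider
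\begin{gather*}
A(t)=\begin{bmatrix}-K&\sqrt\omega f(s(t))\\-\sqrt\omega f(s(t))^\top&-\omega\end{bmatrix},\\
B=\begin{bmatrix}\one\\\sqrt\omega\end{bmatrix},\qquad C=\begin{bmatrix}\one^\top&-\sqrt\omega\end{bmatrix}.
\end{gather*}
For $\Sigma=\diag(a_1,\dots,a_r,s(t))$, direct multiplication gives
\begin{align*}
A\Sigma+\Sigma A^\top+BB^\top&=A^\top\Sigma+\Sigma A+C^\top C\\
&=\diag\big(0,-\omega(2s-1)\big).
\end{align*}
Thus Assumption~\ref{asm} holds with $P=Q=\Sigma$ once $\omega$ is so large that $\omega(2s-1)>|\dot s|$. The balanced truncation is $(-K,\one,\one^\top)$.

To make the Gramians exact, attach one more input and one more output to the last state, with gains $(\omega(2s-1)+\dot s)^{1/2}$ and $(\omega(2s-1)-\dot s)^{1/2}$. This gives equality in \eqref{eq:P} and \eqref{eq:Q} and cannot decrease the error. Along free motions, $x^*\Sigma x$ is nonincreasing. If it is constant, the new output vanishes, so $x_2=0$ and $\dot x_1=-Kx_1$, which forces $x=0$. All Floquet multipliers therefore lie in the open unit disc, and $\Sigma$ equals both exact Gramians on $\mathbb R$.

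\emph{3) Averaging.} Let $s_1,\dots,s_m\in(1/2,1]$ and positive weights $p_k$ with $\sum_kp_k=1$ be given. Apply $u\equiv1$ to the original input on $[0,T]$. The error norm is at least $T^{-1}\int_0^T(\hat y-y)\,dt$. With $q=\sqrt\omega x_2$, the system reads
\begin{gather*}
\dot x_1=-Kx_1+fq+\one,\quad \omega^{-1}\dot q=-q+1-f^\top x_1,\\
y=\one^\top x_1-q.
\end{gather*}
Let $\omega\to\infty$. By Tikhonov's theorem \cite[Ch.~11]{khalil}, $x_1$ converges uniformly on $[0,T]$, and $y$ converges in $L^1$, to the state and output of
\begin{align*}
\dot x_1=-(K+ff^\top)x_1+\one+f,\quad y=(\one+f)^\top x_1-1.
\end{align*}
Next, let $s(t)$ have period $1/j$ and equal $s_k$ on a fraction at least $(1-1/j)p_k$ of each period. As $j\to\infty$, the bounded coefficients $f$ and $ff^\top$ converge weakly to $\sum_kp_kf(s_k)$ and $\sum_kp_kf(s_k)f(s_k)^\top$. By the Arzel\`a--Ascoli theorem, $x_1$ converges uniformly to the solution of the averaged equation, and $\int y\,dt$ converges accordingly.

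Finally, let $T\to\infty$. The mean of $y$ tends to the static gain of the averaged system, which equals
\begin{align*}
\max_{x\in\mathbb R^r}\Big\{2\one^\top x-x^\top Kx-\sum_kp_k\big(1-f(s_k)^\top x\big)^2\Big\}.
\end{align*}
The mean of $\hat y$ tends to $\one^\top x_*$. Substituting $x=x_*+v$ and using \eqref{eq:phi}, we find that their difference is
\begin{align*}
\delta=\min_{v\in\mathbb R^r}\Big\{v^\top Kv+\sum_kp_k\big(\phi(s_k)-f(s_k)^\top v\big)^2\Big\}.
\end{align*}
It suffices to arrange $\delta>N/7$. Choosing $T$, then $j$, and then $\omega$ sufficiently large will give the required system.

\emph{4) Choice of the nodes.} Put $m=1+\lfloor N/\log(8\ee)\rfloor$ and $s_k=(m+k)/(2m)$. Define $c_k$ by
\begin{align*}
\prod_{k\le m}\frac{s-s_k}{s+s_k}=1-\sum_{k\le m}\frac{c_k}{s+s_k}.
\end{align*}
Evaluation at each $s_l$ and expansion at infinity give
\begin{align}
\Lambda:=\sum_{k,l}\frac{c_kc_l}{s_k+s_l}=\sum_kc_k=2\sum_ks_k=\frac{3m+1}2.
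\label{eq:Lambda}
\end{align}
The residues satisfy
\begin{align*}
|c_k|=2s_k\prod_{l\ne k}\frac{s_k+s_l}{|s_k-s_l|}\le\frac{2(4m)^{m-1}}{(k-1)!\,(m-k)!}.
\end{align*}
Since $m^m/m!\le\ee^{m-1}$,
\begin{align*}
\Gamma:=\sum_k|c_k|\le\frac{2(8m)^{m-1}}{(m-1)!}\le2(8\ee)^{m-1}\le2\ee^N.
\end{align*}
Choose $p_k=|c_k|/\Gamma$. Because $|\phi(s_k)|\ge\ee^{2s_kN}\ge\ee^N$,
\begin{align}
\sum_k\frac{c_k^2}{p_k\phi(s_k)^2}\le\Gamma^2\ee^{-2N}\le4.
\label{eq:four}
\end{align}

Let $v$ attain $\delta$, and put $h(s)=f(s)^\top v/\phi(s)$. This function is strictly proper and has poles only at the points $-a_i$. It therefore belongs to the Hardy space $H^2$ of the right half-plane, in which $1/(s+s_k)$ is the reproducing kernel at $s_k$. Since $|\phi|=1$ on the imaginary axis, $\|h\|_{H^2}^2=v^\top Kv$. Thus
\begin{align*}
\delta=\|h\|_{H^2}^2+\sum_kp_k\phi(s_k)^2\big(1-h(s_k)\big)^2.
\end{align*}
By \eqref{eq:Lambda}, $|\sum_kc_kh(s_k)|\le\sqrt\Lambda\,\|h\|_{H^2}$. The Cauchy--Schwarz inequality and \eqref{eq:four} give
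\begin{align*}
\Lambda=\sum_kc_kh(s_k)+\sum_kc_k\big(1-h(s_k)\big)\le\sqrt{(\Lambda+4)\delta}.
\end{align*}
As $\Lambda\ge2$, we conclude that
\begin{align*}
\delta\ge\frac{\Lambda}{3}>\frac m2>\frac{N}{2\log(8\ee)}>\frac N7.
\end{align*}
This completes the proof.
\end{proof}

The two sides of Theorem~\ref{thm:sharp} differ by a factor of at most $29$.

\begin{exmp}
Fix any $L>1$. Take $n=r+1$, $a_n=1$, and distinct $a_1,\dots,a_r\in[L,2L]$. The system constructed above has one discarded singular value, which never exceeds $1$, and all retained values are at least $L$. Its truncation error is at least $r/(14L)$. Hence no function of the suprema of the discarded singular values bounds the error uniformly in $r$, however large the gap is.
\end{exmp}

\subsection{Discrete-Time Systems}

Consider $x_{k+1}=A_kx_k+B_ku_k$, $y_k=C_kx_k$, with $P_k,Q_k>0$ such that
\begin{align*}
P_{k+1}&\ge A_kP_kA_k^\top+B_kB_k^\top,\\
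Q_k&\ge A_k^\top Q_{k+1}A_k+C_k^\top C_k.
\end{align*}
Choose coordinates in which $Q_k=I_n$ and $P_k=\diag(\sigma_1(k)^2,\dots,\sigma_n(k)^2)$ with nonincreasing entries. Ties may be resolved arbitrarily. With $\Pi=\diag(I_r,0)$, the balanced truncation $G_r$ is
\begin{align*}
\hat x_{k+1}=\Pi(A_k\hat x_k+B_ku_k),\qquad\hat y_k=C_k\hat x_k.
\end{align*}

\begin{thm}\label{thm:discrete}
If $\sigma_{r+1}(k)\le\gamma$ for all $k$, then the $\ell^2$-gain of $G-G_r$ is at most $\beta(\gamma)+9\gamma/8$.
\end{thm}

\begin{proof}
Take $0\le k\le T$, zero initial states, and $\sum_{k<T}|u_k|^2=1$. Put $\tilde x_{k+1}=A_k\hat x_k+B_ku_k$, $d_k=\tilde x_k-\hat x_k$, and $e_k=x_k-\hat x_k$. Since $e_{k+1}-d_{k+1}=A_ke_k$ and $d_k^\top\hat x_k=0$,
\begin{align*}
|e_{k+1}|^2\le|e_k|^2-|C_ke_k|^2+2d_{k+1}^\top x_{k+1}.
\end{align*}
Hence $\sum_{k<T}|y_k-\hat y_k|^2\le E^2:=2\sum_{k=1}^Td_k^\top x_k$.

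Let $J_k=(P_k+z^2I_n)^{-1}$. Define $\psi_T(z)=\hat x_T^\top J_Tx_T$ and, for $k<T$,
\begin{align*}
\psi_k(z)=|u_k|^2+\hat x_k^\top J_kx_k-\tilde x_{k+1}^\top J_{k+1}x_{k+1}.
\end{align*}
Then
\begin{align*}
F(z):=\sum_{k=0}^T\psi_k(z)=1-\sum_{k=1}^Td_k^\top J_kx_k
\end{align*}
is holomorphic for $|z|>\gamma$ and has the expansion required in Lemma~\ref{lem:carleman}.

For real $z$, we have $J_{k+1}^{-1}\ge A_kJ_k^{-1}A_k^\top+B_kB_k^\top$, because $\|A_k\|\le1$. Thus the quadratic form
\begin{align*}
|u|^2+x^\top J_kx-(A_kx+B_ku)^\top J_{k+1}(A_kx+B_ku)
\end{align*}
is positive semidefinite, and $\psi_k$ is its bilinear form evaluated at $(\hat x_k,u_k)$ and $(x_k,u_k)$. These forms, together with the terminal one, sum to $1$ along $x$. They sum to at most $1$ along $\hat x$, because $\hat x_k^\top J_k\hat x_k\le\tilde x_k^\top J_k\tilde x_k$. By the Cauchy--Schwarz inequality, $\sum_k|\psi_k|\le1$ on $\mathbb R$.

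The poles of $\psi_k$ are simple. They lie among $\pm\ii\sigma_i(k)$ for $i\le r$ and, if $k<T$, $\pm\ii\sigma_i(k+1)$ for $i\le n$. Summing \eqref{eq:BW} with $p=1$ gives $|F|\le R_nR_r$ in the upper half-plane. Since $g(w)\le\log(|w|+\sqrt{|w|^2+1})$, inequality \eqref{eq:key} holds with the additional term $\log(1+\sqrt2)$. The rest of the proof of Theorem~\ref{thm:main} applies, and this term contributes $\frac4\pi\log(1+\sqrt2)\,\gamma<9\gamma/8$.
\end{proof}

\section{Applications to Control Problems}
\label{sec:appl}

\subsection{Model Reduction by Time-Varying Oja Flows}

The exact subspaces can be replaced by the solutions of
\begin{align}
\begin{split}
\varepsilon\dot U&=(I_n-UU^\top)P(t)Q(t)U,\\
\varepsilon\dot V&=(I_n-VV^\top)Q(t)P(t)V,
\end{split}
\label{eq:flows}
\end{align}
with $U(0)\in\mathcal U_r(P(0)Q(0))$ and $V(0)\in\mathcal U_r(Q(0)P(0))$. By Proposition~\ref{prop:TO}, such initial values are limits of the flows with frozen coefficients. Let $G_r^\varepsilon$ be the model \eqref{eq:PG} generated by \eqref{eq:flows}.

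\begin{thm}\label{thm:oja}
Let Assumption~\ref{asm} hold on $[0,\infty)$, with $\sigma_{r+1}(t)\le\gamma$. Suppose that $A,B,C,P,Q,Q^{-1},\dot P,\dot Q$ are bounded and that, for some $\Delta,\alpha>0$,
\begin{gather*}
\sigma_r^2-\sigma_{r+1}^2\ge\Delta,\\
\dot Q+A^\top Q+QA+C^\top C\le-2\alpha Q.
\end{gather*}
Then there are $\varepsilon_0,c>0$ such that, for $0<\varepsilon\le\varepsilon_0$, the model $G_r^\varepsilon$ is well defined and uniformly exponentially stable, and
\begin{align*}
\|G-G_r^\varepsilon\|\le\beta(\gamma)+c\varepsilon.
\end{align*}
\end{thm}

\begin{proof}
As in \cite{TO}, $\im U=\im Z$ for the solution of $\varepsilon\dot Z=PQZ$ with $Z(0)=U(0)$. Indeed, $Z=UH$, where $\varepsilon\dot H=U^\top PQUH$ and $H(0)=I_r$. With $S$ from Lemma~\ref{lem:normal}, the matrix $\bar Z=S^{-1}Z$ satisfies
\begin{align*}
\varepsilon\dot{\bar Z}=\big(\diag(P_1,P_2)-\varepsilon S^{-1}\dot S\big)\bar Z.
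\end{align*}
Write its range as the graph of $X(t)\in\mathbb R^{(n-r)\times r}$. Then $X(0)=0$ and
\begin{align*}
\varepsilon\dot X=P_2X-XP_1+\varepsilon\Xi(t,X),
\end{align*}
where $\|\Xi\|_F\le c_1$ for $\|X\|_F\le1$, with $c_1$ independent of $t$ and $\varepsilon$. Moreover,
\begin{align*}
\mathrm{Tr}[X^\top(P_2X-XP_1)]\le-\Delta\|X\|_F^2.
\end{align*}
For $\varepsilon c_1<\Delta$, the graph representation therefore persists for all $t$, with $\|X\|_F\le c_1\varepsilon/\Delta$. The differential equation then bounds $\dot X$ uniformly in $t$ and $\varepsilon$. Since $S^\top QPS^{-\top}=\diag(P_1,P_2)$, the same argument represents $\im(S^\top V)$ as the graph of a matrix $Y=O(\varepsilon)$.

In the coordinates \eqref{eq:normal}, put $\hat x=(\zeta,X\zeta)$. Then \eqref{eq:PG} becomes
\begin{align*}
(I_r+Y^\top X)\dot\zeta=[\,I_r,\ Y^\top](A\hat x+Bu)-Y^\top\dot X\zeta.
\end{align*}
For small $\varepsilon$, this defines a system $(A_\varepsilon,B_\varepsilon,C_\varepsilon)$ whose coefficients differ from $(A_{11},B_1,C_1)$ by $O(\varepsilon)$, uniformly in $t$. We have $A_{11}+A_{11}^\top\le-2\alpha I_r$, and hence $A_\varepsilon+A_\varepsilon^\top\le-\alpha I_r$ for small $\varepsilon$. This proves stability.

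The zero-state solution operators $\mathcal L_0=(\frac d{dt}-A_{11})^{-1}$ and $\mathcal L_\varepsilon=(\frac d{dt}-A_\varepsilon)^{-1}$ have $L^2$-gains at most $1/\alpha$ and $2/\alpha$. The identity $\mathcal L_\varepsilon-\mathcal L_0=\mathcal L_\varepsilon(A_\varepsilon-A_{11})\mathcal L_0$ gives $\|G_r^\varepsilon-G_r\|=O(\varepsilon)$. Theorem~\ref{thm:main} completes the proof.
\end{proof}

\begin{remark}[Reduction without preview]
If $A+A^\top+C^\top C\le-2\alpha I_n$, we can take $Q=I_n$ and $V=U$. Because $U^\top\dot U=0$ along the Oja flow, the reduced model is
\begin{align*}
(U^\top AU,\ U^\top B,\ CU),
\end{align*}
which has the form of the one-sided model in \cite{TO}. Both the Lyapunov equation for $P$ and the flow for $U$ run forward in time. Under the remaining hypotheses of Theorem~\ref{thm:oja}, the error bound is thus achieved on an infinite horizon using only past and present coefficients.
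\end{remark}

\subsection{Model Reduction for Unstable Systems}

For an unstable system, it is appropriate to compare input--output pairs. We follow the coprime factor approach of Meyer \cite{meyer}. Let $X_c,X_f>0$ solve, on $[0,T]$,
\begin{align*}
-\dot X_c&=A^\top X_c+X_cA-X_cBB^\top X_c+C^\top C,\\
\dot X_f&=AX_f+X_fA^\top-X_fC^\top CX_f+BB^\top.
\end{align*}

\begin{prop}\label{prop:unstable}
Let $\mu_i(t)=\lambda_i(X_f(t)X_c(t))$, and assume $\mu_r(t)>\mu_{r+1}(t)$ for all $t$. Reduce \eqref{eq:sys} by \eqref{eq:PG} with $U\in\mathcal U_r(X_fX_c)$ and $V\in\mathcal U_r(X_cX_f)$. Define $\beta(\gamma)$ from $\sigma_i=(\mu_i/(1+\mu_i))^{1/2}$ and $\gamma=\max_t\sigma_{r+1}(t)$. For every trajectory $(u,x,y)$ with $x(0)=0$, the reduced model has a zero-state input--output pair $(\hat u,\hat y)$ such that
\begin{align*}
&\|u-\hat u\|^2+\|y-\hat y\|^2\\
&\quad\le\beta(\gamma)^2\big(\|u\|^2+\|y\|^2+x(T)^\top X_c(T)x(T)\big).
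\end{align*}
\end{prop}

\begin{proof}
Put $v=u+B^\top X_cx$. Consider the system
\begin{align*}
\dot x=(A-BB^\top X_c)x+Bv
\end{align*}
with output $(u-v,y)=(-B^\top X_cx,Cx)$. By the two Riccati equations, it satisfies \eqref{eq:P} and \eqref{eq:Q} with equality for $P=(X_c+X_f^{-1})^{-1}$ and $Q=X_c$. Since $PQ=(I_n+X_fX_c)^{-1}X_fX_c$, its Hankel singular values are the stated $\sigma_i$, and its balanced truncation uses the stated $U$ and $V$.

Let $\hat x$ be the state of this truncation with input $v$. Then $\hat x$ satisfies \eqref{eq:PG} for the original system with the input $\hat u=v-B^\top X_c\hat x$. By Theorem~\ref{thm:main}, the left-hand side of the claim is at most $\beta(\gamma)^2\|v\|^2$. It remains to integrate $\frac d{dt}x^\top X_cx=|v|^2-|u|^2-|y|^2$.
\end{proof}

\section{Conclusion}

For time-varying systems with positive-definite Gramians and a pointwise gap, the error of balanced truncation is controlled by the ranges of the Hankel singular values, independently of the horizon and the rate of variation. The classical sum of the discarded values keeps its constant $2$. Time variation adds a term from the retained values, and periodic examples show that this term has the correct size up to an absolute factor. Under uniformity assumptions, the bound also holds up to $O(\varepsilon)$ for the models generated by time-varying Oja flows.

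Two questions remain. The best coefficient of the second term lies between $1/7$ and $4$, and we have not determined it. In addition, the flows \eqref{eq:flows} require products with the Gramians, which the modal method of \cite{TO} avoids. A comparable guarantee for a recursion that stores only $O(nr)$ numbers would be valuable for very large systems.

\end{document}
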